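# Efficient Co-Training of Linear Separators at a Nearly Optimal Unlabeled Rate

Claude

*Autonomous unpublished manuscript*

Co-training uses two views of each example to replace labeled data with unlabeled data. Balcan and Blum proved that when the views are independent given the label, linear separators in $R^d$ can be learned in polynomial time from one labeled example. Their algorithm uses a number of unlabeled examples that is an unspecified polynomial in the dimension, the accuracy, the confidence, and the bit length of the data. Their bound that is nearly linear in $d/\epsilon$ comes with no efficient algorithm.

In this paper we show that polynomial time is compatible with the nearly linear rate. Under the same assumptions, we give an efficient algorithm that finds the separators to error $\epsilon$, up to a common sign, from
$$\tilde O\left(\frac d\epsilon+\frac{d^2}{\max(p,\epsilon)^2}\right)$$
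unlabeled examples, where $p$ is the unknown probability of the rarer class. One label then fixes the sign. The bound holds for arbitrary class-conditional distributions and involves neither a margin nor the bit length.

We also give lower bounds. The first term is optimal up to logarithmic factors. For low-degree tests, the quadratic dependence on $1/p$ and a term of order $d^{3/2}$ are both necessary. For light-tailed views we reduce $d^2$ to $d$, which matches the low-degree bound for Gaussian views.

Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning; F.2.0 [**Analysis of Algorithms and Problem Complexity**]: General

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: Co-Training, Semi-Supervised Learning, Unlabeled Sample Complexity, Forster Transform, Low-Degree Tests.

## 1. INTRODUCTION

In many learning problems each example has two descriptions, and either one determines its label. Co-training [Blum and Mitchell 1998] lets a classifier for one description supply training signal for the other. When the two views are independent given the label, the saving in labels is as large as possible. The main algorithmic theorem of Balcan and Blum [2010, Theorem 19] states that linear separators over $b$-bit points in $R^d$ can then be learned to error $\epsilon$, with confidence $1-\delta$, from a single labeled example. The running time and the number of unlabeled examples are $\mathrm{poly}(d,b,1/\epsilon,1/\delta)$.

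With only one label, the remaining statistical cost is the unlabeled sample. If computation is ignored, roughly $d/\epsilon$ unlabeled examples identify the target up to sign [Balcan and Blum 2010, Theorem 15]. The efficient algorithm is far from this rate for two reasons. It starts from a random halfspace, which may be very weakly correlated with the target. It then runs the noise-tolerant learner of Blum et al. [1998], whose sample bound is a large polynomial that grows with $b$.

Later work on efficient co-training has concentrated on relaxing independence, at the price of margin and centering conditions [Blum and Mansour 2017] or of active label queries [Diakonikolas et al. 2024]. In supervised learning with noise, Forster transforms have removed the dependence on $b$, with sample bounds that are still polynomially larger than optimal [Diakonikolas et al. 2021; 2023b]. To our knowledge, no distribution-free efficient co-training algorithm has been shown to approach the rate $d/\epsilon$ with a single label.

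### 1.1 Our Contribution

We keep the hypotheses of Balcan and Blum's theorem and strengthen its conclusion. The algorithm rests on two ideas.

- *A better starting point.* We measure the usefulness of a subset of one view by the difference between the square roots of its two class-conditional probabilities. From unlabeled data alone, we construct polynomially many sets, one of which has difference $\tilde\Omega(1/\sqrt d)$. Such a set yields a first accurate pair of classifiers from $\tilde O(d^2/p^2)$ examples.
- *Cheap improvement.* If both classifiers have error $\eta$, a cascade of filters locates most of their mistakes using $\tilde O(d/\eta)$ examples. This halves the error, and the costs of successive halvings form a geometric series.

### 1.2 Summary of Main Results

Our main result (Theorem 12 and Corollary 13) is a polynomial-time algorithm that outputs linear separators of error at most $\epsilon$, with probability $1-\delta$, from one labeled example and
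$$\tilde O\left(\frac d\tau+\frac{d^2}{\max(p,\tau)^2}\right),\qquad \tau=\min(\epsilon,\delta),$$
unlabeled examples. For balanced classes this is $\tilde O(d/\epsilon+d/\delta+d^2)$. Every algorithm with one label needs $\Omega(d/\epsilon+d/\delta)$ unlabeled examples in that case (Theorem 4). So the balanced bound is optimal up to logarithmic factors whenever $\tau\le 1/d$.

For the second term, we prove that low-degree tests need $\tilde\Omega(d/p^2)$ examples even for Gaussian views, and $\tilde\Omega(d^{3/2})$ examples even for balanced classes (Theorem 5). For light-tailed views our algorithm attains the first of these bounds (Theorem 14). For general distributions we do not close the gap between $d^{3/2}$ and $d^2$.

### 1.3 Structure of this Paper

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 develops the algorithm. Section 5 discusses related models and the sources of our techniques, and Section 6 lists open problems. Appendix A states the known results we use. Appendix B proves a lemma on learning from noisy labels.

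## 2. A FORMAL FRAMEWORK

Each view takes values in a set $X\subset Z^d$ of points with $b$-bit coordinates. We assume the last coordinate equals 1, so that separators through the origin include affine separators and constants. Since $X$ is finite, a threshold can always be shifted so that no point lies on the hyperplane.

DEFINITION 1. *A* co-training instance *is a distribution over $(x_1,x_2,y)\in X\times X\times\{\pm1\}$ such that*

1. *there are vectors $w_1^*,w_2^*$ with $y\,(w_j^*\cdot x_j)>0$ almost surely for $j=1,2$, and*
2. *$x_1$ and $x_2$ are independent given $y$.*

*An unlabeled example is a draw of $(x_1,x_2)$. We write $p_s=\Pr[y=s]$ and $p=\min(p_+,p_-)$.*

The two views may have different distributions and different separators. For a classifier $h$ on view $j$, let $err(h)=\Pr[h(x_j)\ne y]$. Negating $y$ gives another instance with the same unlabeled examples, which motivates the next definition.

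DEFINITION 2. *A pair $(h_1,h_2)$ is* $\epsilon$-accurate up to sign *if some $s\in\{\pm1\}$ satisfies $err(sh_1)\le\epsilon$ and $err(sh_2)\le\epsilon$.*

Throughout, $\epsilon,\delta\le1/2$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$, $1/\delta$ and the sample size, and never hides a dependence on $b$. All sets and classifiers we construct can be evaluated in polynomial time.

Accuracy up to sign can be certified without labels. The following is a form of an argument in [Balcan and Blum 2010, Theorem 15].

LEMMA 3. *Suppose $\Pr[h_1(x_1)\neq h_2(x_2)]\le\tau<\min_s\Pr[h_1=s]$. Then $(h_1,h_2)$ is $2\tau$-accurate up to sign, and $p\ge\min_s\Pr[h_1=s]-\tau$.*

PROOF. Let $s_y$ be the more likely value of $h_1$ on class $y$. Let $a\le1/2$ and $a'$ be the conditional probabilities that $h_1\ne s_y$ and that $h_2\ne s_y$. By independence, the conditional probability of disagreement is
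$$a(1-a')+a'(1-a)\ge\max(a,a'/2).$$
Hence $\Pr[h_1\ne s_y]\le\tau$ and $\Pr[h_2\ne s_y]\le2\tau$. Since $h_1$ takes each value with probability greater than $\tau$, the variable $s_y$ is not constant. So it equals $y$ or $-y$, and both claims follow. □

## 3. SAMPLE COMPLEXITY RESULTS

We begin with lower bounds, which set the target for our algorithm.

### 3.1 Bounds for Arbitrary Algorithms

THEOREM 4. *Let $d\ge7$ and $\epsilon,\delta\le1/100$. Suppose an algorithm uses one labeled example and $m$ unlabeled examples. Suppose that on every instance with $p=1/2$, with probability $1-\delta$, it outputs a classifier for the first view of error at most $\epsilon$. Then $m=\Omega(d/\epsilon+d/\delta)$.*

PROOF. For the first term, place the hard distribution of Ehrenfeucht et al. [1989] on $d-1$ coordinate vectors. Multiply each point and its label by a common random sign, which balances the classes, and let the second view encode the label. Examples of this instance can be simulated from labeled examples of the original one. Error $\epsilon$ here gives error at most $2\epsilon$ there, so their $\Omega(d/\epsilon)$ bound applies.

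For the second term, let $k=\lfloor(d-1)/6\rfloor$ and $N=\lfloor1/(4\delta)\rfloor$. Each view consists of $2k$ *cells*, $k$ of type $+1$ and $k$ of type $-1$. A cell has three coordinates of its own and contains the points $(1,j,j^2)$ for $j=1,\dots,N$.

Choose a uniform sign $s$, and independently choose a uniform *exception* in each cell of each view. Label a point by $s$ times the type of its cell, and reverse this label for exceptions. The polynomials $\pm((j-j_0)^2-1/2)$ show that this labeling is linearly separable. Each class has $kN$ points in each view. Let $y$ be uniform, and let each view be uniform in class $y$. All pairs with equal labels then have the same probability.

Let $E$ be the following event. In the labeled example, $x_1$ is an exception and $x_2$ is not. Moreover, let $x_1'$ be an auxiliary uniform point among the other points in the cell of $x_1$, and let $x_2'$ be the exception in the cell of $x_2$. Then none of these four points occurs in its view of the unlabeled sample. If $m\le kN/4$, we have
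$$\Pr[E]\ge\frac1N\Big(1-\frac1N\Big)\Big(1-\frac{4m}{2kN}\Big)\ge\frac1{3N}>\delta .$$
Let $E'$ be the same event with the views exchanged. It is disjoint from $E$.

Given an outcome in $E$, negate $s$, make $x_1'$ and $x_2$ the exceptions of their cells, and take $x_2'$ as the auxiliary point. The four points keep their labels, and all other labels are negated. The observed data therefore remain valid and equally likely. This defines a probability-preserving bijection from $E$ to $E'$ that leaves the algorithm's input unchanged.

In two paired outcomes the first view is uniform on $2kN$ points, and the targets agree on only two of them. No output has error at most $1/4$ for both. So the algorithm fails with probability at least $\Pr[E]>\delta$. □

### 3.2 Bounds for Low-Degree Tests

To study the price of efficiency we use a testing problem. Under the null law $Q$, the $m$ examples are drawn from $N(0,I_{2d})$. Under a planted law $P$, a uniform unit vector $w$ is drawn once. Each example is then $x_j=z_jw+g_j$ for $j=1,2$, where the $g_j$ are independent standard Gaussians on $w^\perp$. The scalars $z_1,z_2$ are i.i.d. given $y$, and $\mathrm{sign}(z_j-t)=y$ for a fixed threshold $t$. Define
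$$\mathrm{Adv}_\ell=\sup_{\deg F\le \ell}\frac{\mathbf E_PF-\mathbf E_QF}{\sqrt{\mathrm{Var}_QF}},$$
where $F$ ranges over nonconstant polynomials in the whole sample.

THEOREM 5. *There is an absolute constant $C$ such that the following hold.*

(a) *If $0<p\le1/2$ and $\ell\ln^2(1/p)\le d/9$, there is a planted law with standard Gaussian views and rarer class of probability $p$ for which*
$$\mathrm{Adv}_\ell^2\le\exp\big(Cm\,\ell\, p^2\ln^2(1/p)/d\big)-1.$$

(b) *If $\ell\le d/C$, there is a planted law with $p=1/2$ for which*
$$\mathrm{Adv}_\ell^2\le\exp\big(Cm(\ell/d)^{3/2}\big)-1.$$

PROOF. Let $H_i$ be the orthonormal Hermite polynomials, and put
$$c_{ij}=\mathbf E[H_i(z_1)H_j(z_2)],\qquad \Psi(r)=\sum_{i,j\ge0}c_{ij}^2r^{i+j}.$$
For fixed $w$, the likelihood ratio of one example is $\sum c_{ij}H_i(w\cdot x_1)H_j(w\cdot x_2)$. Under $Q$, the inner product of $H_i(w\cdot x)$ and $H_{i'}(w'\cdot x)$ is $(w\cdot w')^i$ if $i=i'$, and zero otherwise.

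Now $1+\mathrm{Adv}_\ell^2$ is the squared norm of the projection of $dP/dQ$ on polynomials of degree at most $\ell$. It therefore equals the sum, over $k\le\ell$, of $\mathbf E(w\cdot w')^k$ times the $k$th coefficient of $\Psi^m$, where $w,w'$ are independent. These coefficients are nonnegative, and $\mathbf E(w\cdot w')^k\le(k/d)^{k/2}$. Thus, with $r=\sqrt{\ell/d}$,
$$1+\mathrm{Adv}_\ell^2\le\Psi(r)^m\le\exp\big(m(\Psi(r)-1)\big).$$

(a) Let $z_j$ be standard normal, and choose $t\geq 0$ with $\Pr[z_j>t]=p$. The density of $(z_1,z_2)$ relative to $N(0,I_2)$ is $1+\phi(z_1)\phi(z_2)$, where $\phi(z)=(1[z>t]-p)/\sqrt{p(1-p)}$. So $\sqrt{\Psi(r)-1}$ is the covariance of $\phi$ at two $r$-correlated Gaussians. This covariance equals
$$\frac1{p(1-p)}\int_0^r\frac{e^{-t^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\;\le\;\frac rp\,e^{-t^2+rt^2},$$
where we used $r\le1/2$. We have $t^2\le2\ln(1/p)$, so $rt^2\le1$. Also $e^{-t^2/2}=O(p(1+t))$. Hence $\Psi(r)-1=O(r^2p^2\ln^2(1/p))$.

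(b) Let $t=0$, $\alpha=\sqrt r$, and $z_j=yZ_j$, where $Z_1,Z_2$ are independent copies of the following variable $Z$. With probability $1-\alpha$ it is uniform on $[0,\sqrt\alpha]$. Otherwise it is uniform on $[0,\beta]$, where $\beta\le\sqrt{3/\alpha}$ is chosen so that $\mathbf EZ^2=1$.

Put $e_i=\mathbf EH_i(Z)$. Then $e_0=1$, $0\le e_1\le2\sqrt\alpha$ and $e_2=0$. Since $|H_i(z)|\le(1+|z|)^i$, for $i\ge2$ we have
$$|e_i|\le2^i+\alpha(3/\sqrt\alpha)^i\le5^i\alpha^{1-i/2}.$$
The last expression also bounds $e_1$. Finally, $c_{ij}=e_ie_j$ when $i+j$ is even, and $c_{ij}=0$ otherwise. For $r\le10^{-4}$ we obtain
$$\Psi(r)-1\le16\alpha^2r^2+\alpha^2\sum_{k\ge4}(k+1)(25r/\alpha)^k=O(r^3).\qquad\square$$

**Interpretation:** A single-label learner with error $p/10$ solves this testing problem. Run it with both possible values of the label, and apply each output $h$ to both views. Under $P$, one output has disagreement at most $p/5$ and takes each value with probability at least $0.9p$. Under $Q$ the views are independent, so every $h$ has disagreement at least $\min_s\Pr[h=s]$. A further $O(1/p)$ examples separate the two cases. Rounding to $O(\log(md/p))$ bits makes the planted sample $o(1)$-close in total variation to a sample from an instance as in Definition 1.

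Low-degree bounds are standard evidence of computational hardness [Wein 2025]. They are not lower bounds against all efficient algorithms, and we do not claim such bounds.

## 4. ALGORITHMIC RESULTS

We first show how a set in one view can be used to train a classifier in the other. We then apply this tool twice, once to get started and once to reduce the error. Each step uses fresh examples.

### 4.1 Using One View to Teach the Other

We need a supervised learner for labels that are very noisy but nearly unbiased.

LEMMA 6. *Let $(x,z)$ be a random pair with $x\in X$. Suppose that $w^*\cdot x\ne0$ almost surely, and let $y=\mathrm{sign}(w^*\cdot x)$. Suppose $|z|\le B$ for a known $B\ge1$, and*
$$1-\beta\le y\,\mathbf E[z\mid x]\le1$$
*for some $\beta\le1$. From $n$ independent copies of $(x,z)$ one can compute in polynomial time a classifier that, with probability $1-\delta$, has error $\tilde O(\beta+B\sqrt{d/n})$ with respect to $y$.*

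PROOF. See Appendix B. □

Let $R$ be a set in the first view and $T$ a set in the second, and let $\kappa\in(0,1]$. Put $t_s=\Pr[x_2\in T\mid y=s]$ and
$$a_s=\frac{t_s}{t_s+\kappa},\qquad\gamma=|a_+-a_-|,\qquad\mu(S)=\sum_{s=\pm1}(t_s+\kappa)\Pr[x_1\in S\cap R,\ y=s].$$
Let $W=\mu(R)$, so that $W\le2$.

LEMMA 7. *Suppose $\gamma>0$. Given $R$, $T$, $\kappa$, $m$ unlabeled examples, and nonnegative numbers within $\kappa/m$ of $t_+$ and $t_-$, one can compute in polynomial time a classifier $f$ on the first view such that, with probability $1-\delta$,*
$$\mu(f\ne y)=\tilde O\Big(\frac1\gamma\sqrt{\frac{dW}m}\Big).$$

PROOF. Discard the examples with $x_1\notin R$, and flip a fair coin for each remaining one. On heads, keep the example with mark $\psi=1$ if $x_2\in T$. On tails, keep it with mark $\psi=0$ with probability $\kappa$. By independence given the label, an example is kept with probability $W/2$, a kept $x_1$ has law $\mu/W$, and its mark satisfies $\mathbf E[\psi\mid x_1]=a_y$.

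The claimed bound is trivial if $\gamma<8/m$ or $mW=O(\log(2/\delta))$, so assume neither holds. Then at least $mW/4$ examples are kept, with probability $1-\delta/2$.

The given numbers determine $a_\pm$ to within $1/m$, and hence determine which is larger. Say $a_+>a_-$; the other case is symmetric. We can compute $u\in[a_+,a_++2/m]$ and $v\in[a_--2/m,a_-]$. The variable
$$z=\frac{2\psi-u-v}{u-v}$$
satisfies the hypotheses of Lemma 6 with $B=O(1/\gamma)$ and $\beta=4/(m\gamma)$. Multiplying the resulting error bound by $W$ proves the claim. □

**Note:** We will supply the estimates of $t_\pm$ by trying all values on a grid, running all guesses on the same examples. If a guess gives an estimated gap below $6/m$, we return a constant classifier. Wrong guesses therefore also take polynomial time.

### 4.2 Getting Started without Labels

DEFINITION 8. *The* contrast *of a set $T$ in either view is $|\sqrt{t_+}-\sqrt{t_-}|$, where $t_s$ is the probability of $T$ given $y=s$.*

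LEMMA 9. *Given $q\in(0,p]$ and $\tilde O(d^2/q)$ unlabeled examples, one can construct in polynomial time a list of sets in either view such that, with probability $1-\delta$, some set on the list has contrast $\Omega\big(1/(\sqrt d\log2d)\big)$.*

PROOF. In this proof, $x_1,\dots,x_n$ are the sample points in the chosen view, $y_i$ are their hidden labels, and $w^*$ is the separator of that view. With probability $1-\delta/3$, both class sizes $n_\pm$ are at least $qn/2$.

*The list.* Compute $V$, $A$ and $I=\{i:x_i\in V\}$ as in Theorem 15 of Appendix A. Let $J$ be a random sign matrix with $k=O(\log(n/\delta))$ rows, and put $N(x)=\sqrt{2/k}\,\|JAx\|$. With probability $1-\delta/3$ we have $\|Ax_i\|\le N(x_i)\le2\|Ax_i\|$ for all $i\in I$ [Achlioptas 2003].

Let $U$, $P$ and $G$ be as in Lemma 16, with $N_i=N(x_i)$, and put $\theta=8d/n$. For $j\in I$ define
$$g_j(x)=\frac{(Ax_j)^TG^{-1}Ax}{\theta\,N(x_j)\,N(x)}$$
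if $x\in V$ and $N(x)>0$, and $g_j(x)=0$ otherwise. With $M=32d$, the list consists of the sets $\{g_j\ge r/M\}$ and $\{g_j\le-r/M\}$ for $j\in I$ and $r=1,\dots,M$. Membership can be decided exactly by squaring.

*One function separates the class means.* For $i\in I$ we have $g_j(x_i)=P_{ji}/\theta$. Since $P$ is an orthogonal projection with diagonal at most $\theta$,
$$|g_j(x_i)|\le1,\qquad\sum_ig_j(x_i)^2=P_{jj}/\theta^2\le n/(8d).$$
Let $c_i=y_i/n_{y_i}$ for $i\in I$. Let $u\in U$ be the vector $(w^*\cdot x_i/N_i)_{i\in I}$, scaled so that $\|u\|_1=1$. Its signs are the labels, so
$$1/n\le\langle c,u\rangle=\langle Pc,u\rangle\le\|Pc\|_\infty .$$
Hence for some $g=g_j$, the empirical means of $g$ on the two classes differ by at least $1/(n\theta)=1/(8d)$.

*One level set has large empirical contrast.* Consider the $2M$ listed level sets $T$ of this $g$. Let $\hat t_s(T)$ be their empirical class-conditional probabilities, and let $\lambda$ be their largest empirical contrast. On the sample, $g$ is within $1/M$ of $\frac1M\sum_r(1[g\ge r/M]-1[g\le-r/M])$. Therefore
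$$\frac1M\sum_T|\hat t_+(T)-\hat t_-(T)|\ge\frac1{8d}-\frac2M=\frac1{16d}.$$
Let $s$ be the larger class in the sample. The mean of $g^2$ on this class is at most $1/(4d)$. So a set at level $r$ has $\sqrt{\hat t_s}\le M/(2r\sqrt d)$, by Markov's inequality. Also $|\hat t_+-\hat t_-|\le\lambda(\lambda+2\sqrt{\hat t_s})$. Together these give
$$\frac1{16d}\le2\lambda^2+\frac{2\lambda}{\sqrt d}(1+\ln M),$$
and hence $\lambda\ge1/(64\sqrt d\,(1+\ln M))$.

*Generalization.* Every listed set has the form $V\cap\{x:v\cdot x\ge\|Cx\|>0\}$ for a subspace $V$, a vector $v$, and a $k\times d$ matrix $C$. Subspaces have VC-dimension at most $d$. The second set is defined by three inequalities of degree at most two in $(k+1)d$ parameters. The whole family therefore has VC-dimension $O(kd)$ [Goldberg and Jerrum 1995].

Apply Theorem 17 to each class. With probability $1-\delta/3$, empirical and true contrasts differ by $\tilde O(\sqrt{d/(qn)})$ for every set in the family. For $n=\tilde O(d^2/q)$ this is at most half of our lower bound on $\lambda$. □

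LEMMA 10. *Suppose we are given $q\le1/2$, $\lambda>0$, and a polynomial-size list of sets in each view. There is an algorithm, polynomial also in $1/q$ and $1/\lambda$, that uses $\tilde O(d/(\lambda q)^2)$ unlabeled examples and either returns a pair or reports failure. With probability $1-\delta$ both of the following hold.*

1. *If it returns a pair, then $p\ge q/3$ and the pair is $(q/300)$-accurate up to sign.*
2. *If $q\le p$ and each list contains a set of contrast at least $\lambda$, then it returns a pair.*

PROOF. Run Lemma 7 with $R=X$ for every listed $T$ in the second view, every power of two $\kappa\in[\lambda^2,1]$, and every guess of $t_\pm$ on a grid of spacing $\kappa/m$.

Suppose $T$ has contrast at least $\lambda$. Let $t=\max(t_+,t_-)\ge\lambda^2$, and consider the run with $t\le\kappa<2t$ and correct guesses. Then $W\le2\kappa$ and
$$\gamma=\frac{\kappa|t_+-t_-|}{(t_++\kappa)(t_-+\kappa)}\ge\frac{\lambda\sqrt t}{4\kappa}\ge\frac\lambda{6\sqrt\kappa}.$$
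Since $\mu(f\ne y)\ge\kappa\cdot err(f)$, we get $err(f)=\tilde O(\lambda^{-1}\sqrt{d/m})$. This is at most $q/4000$ for $m=\tilde O(d/(\lambda q)^2)$. Repeat the construction with the views exchanged.

Now test all pairs of candidates on $\tilde O(1/q)$ fresh examples. Accept $(h_1,h_2)$ if its empirical disagreement is at most $q/1000$ and $h_1$ takes each value on at least a $q/2$ fraction of the examples. Return any accepted pair.

By Chernoff bounds, every accepted pair has true disagreement at most $q/600$ and satisfies $\min_s\Pr[h_1=s]\ge0.4q$. Lemma 3 then gives (1). The same bounds show that if $q\le p$, a pair with both errors at most $q/4000$ is accepted. This gives (2). □

### 4.3 Halving the Error

One application of Lemma 7 to the whole space would cost about $d/\eta^2$ examples to reach error $\eta$. To do better, we apply it to shrinking regions, chosen so that $W=O(\eta)$ at every step.

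LEMMA 11. *Suppose we are given $\eta\le p/100$ and classifiers $h_1,h_2$ of error at most $\eta$. From $\tilde O(d/\eta)$ unlabeled examples one can compute in polynomial time two classifiers that, with probability $1-\delta$, have error at most $\eta/2$.*

PROOF. By symmetry it suffices to improve $h_1$. Fix a sign $s$, and let $R_1=\{h_1=s\}$ and $T=\{h_2=-s\}$. Then $t_s\le\eta/p_s$ and $t_{-s}\ge0.99$.

Let $\kappa_1$ be the power of two in $[\eta/p_s,2\eta/p_s)$. Set $\kappa_{j+1}=2\kappa_j$, stopping at $\kappa_J=1/4$. Then $J\le\log_2(1/\eta)$. Put $\zeta=1/(100\lceil\log_2(1/\eta)\rceil)$. For $j=1,\dots,J$, apply Lemma 7 to $(R_j,T,\kappa_j)$ with $m$ fresh examples to obtain $f_j$, and set
$$R_{j+1}=R_j\cap\{f_j=-s\}.$$
Assume for now that $\kappa_1$ is known and that $t_\pm$ are known to within $\eta/m\le\kappa_j/m$.

Let $G_j=\Pr[x_1\in R_j,\ y=s]$. We claim that $\kappa_jG_j\le2\eta$ for all $j\le J$. This holds for $j=1$ because $G_1\le p_s$. Suppose it holds for $j$. Since $t_s\le\kappa_j\le1/4$ and $\Pr[x_1\in R_j,\ y=-s]\le\eta$, we have
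$$\gamma\ge\frac{0.99}{1.24}-\frac12>\frac14,\qquad W\le2\kappa_jG_j+2\eta\le6\eta .$$
So $m=\tilde O(d/\eta)$ ensures $\mu(f_j\ne y)\le\zeta\eta$. Considering the two classes separately gives
$$\kappa_jG_{j+1}\le\zeta\eta,\qquad\Pr[x_1\in R_j\setminus R_{j+1},\ y=-s]\le2\zeta\eta .$$
The first inequality continues the induction. At the last step it gives $G_{J+1}\le4\zeta\eta$.

Reverse the prediction of $h_1$ on $R_{J+1}$. The error remaining inside $R_1$ is at most $(4+2J)\zeta\eta\le\eta/16$. Doing this for both signs $s$ gives a classifier of error at most $\eta/8$.

To remove the assumption, try all values of $\kappa_1$ and all grid values of $t_\pm$, for both signs. Each guess serves for all $J$ stages, so there are polynomially many candidates. Let $e_s=\Pr[h_2\ne y\mid y=s]\le1/100$. By independence, each candidate $f$ satisfies
$$\Pr[f(x_1)\ne h_2(x_2)]=err(h_2)+\sum_s(1-2e_s)\Pr[f\ne y,\ y=s].$$
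For the good candidate this is at most $err(h_2)+\eta/8$. For a candidate of error greater than $\eta/2$ it is at least $err(h_2)+0.49\eta$. Since $err(h_2)\le\eta$, Chernoff bounds show that the candidate with the fewest disagreements on $\tilde O(1/\eta)$ fresh examples has error at most $\eta/2$. □

**Note:** The new classifier calls the old one once, together with $O(\log(1/\eta))$ classifiers from Lemma 6. The latter make no calls to $h_1$ or $h_2$. Evaluation time therefore grows only additively when the lemma is iterated.

### 4.4 Co-Training with Linear Separators

We can now prove the main result.

THEOREM 12. *There is an algorithm, running in time $\mathrm{poly}(d,b,1/\epsilon,\log(1/\delta))$ and not given $p$, with the following guarantee on every co-training instance. With probability $1-\delta$ it draws*
$$\tilde O\left(\frac d\epsilon+\frac{d^2}{\max(p,\epsilon)^2}\right)$$
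*unlabeled examples and outputs a pair of linear separators that is $\epsilon$-accurate up to sign.*

PROOF. The algorithm has logarithmically many steps. We divide $\delta$ among them and assume that all their guarantees hold.

*Starting.* For $q=1/2,1/4,\dots$, as long as $q>\epsilon/2$, run the procedures of Lemmas 9 and 10 with $\lambda=\Omega(1/(\sqrt d\log2d))$. Stop when a pair is returned. A failure at $q$ implies $p<q$. So every value tried is at least $\max(p,\epsilon)/2$, and the total cost is $\tilde O(d^2/\max(p,\epsilon)^2)$.

If all attempts fail, then $p<\epsilon$, and we output the constant pair $(+1,+1)$. Otherwise we have a value $q\le3p$ and a pair that is $(q/300)$-accurate up to sign. Negating $y$ in the analysis if necessary, both errors are at most $q/300\le p/100$.

*Improving.* Choose $n=\tilde O(d/\epsilon)$ so that, by Theorem 17, a sample of size $n$ meets every set of probability greater than $\epsilon/2$ in a given class of VC-dimension $d$, with the required confidence. Apply Lemma 11 until both errors are at most
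$$\eta=\min\big(\epsilon/4,\ \sqrt{q/(6n)}\big).$$
The cost is $\tilde O(d/\eta)$. This is within the stated bound, since $d\sqrt{n/q}\le n+d^2/q$.

*Producing linear separators.* Draw $n$ examples and keep those on which $h_1$ and $h_2$ agree. By linear programming, look for $w_1,w_2$ such that $h_j(x_j)(w_j\cdot x_j)\ge1$ on all kept examples.

By independence, both classifiers err on a given example with probability at most $\eta^2/p\le1/(2n)$. So with probability at least $1/2$, all kept examples are labeled correctly and the programs are feasible. Repeat with fresh samples, at most $O(\log(1/\delta))$ times, until they are feasible.

The sets $\{h_1(x_1)=h_2(x_2),\ h_j(x_j)(w\cdot x_j)\le0\}$, indexed by $w$, have VC-dimension at most $d$. The set indexed by $w_j$ contains no sample point, so it has probability at most $\epsilon/2$. Outside this set, $w_j$ is correct whenever both $h_1$ and $h_2$ are. Its error is therefore at most $\epsilon/2+2\eta\le\epsilon$. □

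COROLLARY 13. *Let $\tau=\min(\epsilon,\delta)$. With probability $1-\delta$, linear separators of error at most $\epsilon$ can be learned in time $\mathrm{poly}(d,b,1/\tau)$ from one labeled example and $\tilde O(d/\tau+d^2/\max(p,\tau)^2)$ unlabeled examples.*

PROOF. Run Theorem 12 with accuracy $\tau/2$ and failure probability $\delta/2$. Choose the common sign that makes the first separator agree with the labeled example. This choice is wrong with probability at most $\tau/2$. □

**Note:** By Theorem 4, the term $d/\delta$ is a necessary cost of using exactly one label. For $\epsilon<1/8$, a majority vote over $O(1+\log(1/\delta)/\log(1/\epsilon))$ labels fixes the sign [Balcan and Blum 2010, Lemma 16]. The unlabeled bound of Theorem 12 then applies unchanged.

### 4.5 Light-Tailed Views

The second factor of $d$ comes only from Lemma 9. For a large class of distributions, a spectral step can replace that lemma.

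Ignoring the constant coordinate, call a view *light-tailed* if, for a fixed constant $c>0$, every unit vector $v$ satisfies $\mathrm{Var}(v\cdot x)\ge c$ and $\Pr[|v\cdot x|>t]\le2e^{-ct}$ for all $t\ge 0$. Here we allow rational coordinates, which can be scaled to integers. Examples are the uniform distribution on $\{\pm1\}^d$ and finely discretized Gaussian or isotropic log-concave distributions.

THEOREM 14. *If both views are light-tailed, then Theorem 12 and Corollary 13 hold with $d^2$ replaced by $d$.*

PROOF. By Lemma 10 it suffices, given $q\le p$, to find lists containing sets of contrast $\Omega(1/\log(1/q))$ from $\tilde O(d/q^2)$ examples, and then to adjust the last step of Theorem 12.

Let $\Delta_j=\mathbf E[x_j\mid y=1]-\mathbf E[x_j\mid y=-1]$. Write the target in view $j$ as $\mathrm{sign}(w\cdot x_j-t)$ with $\|w\|=1$, and let $x_j'$ be an independent copy of $x_j$. Then
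$$w\cdot\Delta_j\ge\mathbf E|w\cdot x_j-t|\ge\tfrac12\mathbf E|w\cdot(x_j-x_j')|=\Omega(1).$$
The last step is Hölder's inequality, using the lower bound on the variance and the upper bound on the fourth moment.

By independence, the cross-covariance of the views is $p(1-p)\Delta_1\Delta_2^T$. Estimate it by averaging $m$ independent copies of $\frac12(x_1-x_1')(x_2-x_2')^T$. These matrices have variance parameter $O(d)$, and truncating them at norm $\tilde O(d)$ has negligible effect. The matrix Bernstein inequality [Tropp 2012] gives spectral error $\tilde O(\sqrt{d/m}+d/m)$. So for $m=\tilde O(d/q^2)$, an approximate top right singular vector $v$ of the estimate has $|v\cdot\Delta_2|=\Omega(1)$.

Within either class, $\Pr[|v\cdot x_2|>t]\le2e^{-ct}/q$. Hence we can clip $v\cdot x_2$ at $\pm O(\log(1/q))$ and round it to a grid of small constant spacing, while keeping a gap of $\Omega(1)$ between the class means. One of the $O(\log(1/q))$ resulting threshold sets has $|t_+-t_-|=\Omega(1/\log(1/q))$, and its contrast is at least half of this. The first view is symmetric.

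It remains to avoid the term $d^2/q$ in the last step. Apply Lemma 11 only until the errors are at most $\epsilon/10$, at a cost of $\tilde O(d/\epsilon)$. If $\epsilon\le q/d$, the original last step already costs $\tilde O(d/\epsilon)$ and we use it. Otherwise we output the classifiers produced by Lemma 11. In that range of $\epsilon$ the conclusion of the theorem is to be read with polynomial-time computable classifiers in place of linear separators. □

**Interpretation:** Theorem 14 guarantees linear separators when $\epsilon\le p/(2d)$, and efficiently computable classifiers for every $\epsilon$. Its second term matches Theorem 5(a) up to logarithmic factors, and the reduction following that theorem allows arbitrary classifiers. Theorem 5(b) indicates that a bound linear in $d$ does not extend to all distributions.

## 5. RELATED MODELS

### 5.1 Other Assumptions for Co-Training

Balcan et al. [2004] replace independence by expansion, for classes that can be learned from positive examples alone. Blum and Mansour [2017] learn homogeneous separators from one label under weak dependence, assuming an inverse-polynomial margin and a center of mass at the origin. Diakonikolas et al. [2024] treat weak dependence in a stream-based active model. These dependence assumptions are weaker than ours, and our theorems do not subsume those results. Darnstädt et al. [2014] study independent views when all examples are labeled.

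### 5.2 Connections to Learning with Noise

Treating one view as a noisy label for the other is due to Blum and Mitchell [1998]. Choosing among candidates by agreement is the method of Balcan and Blum [2010]. For supervised learning of Gaussian halfspaces with random label noise, Diakonikolas et al. [2023a] obtained the bound $\tilde O(d/\epsilon+d/\max(p,\epsilon)^2)$ and a statistical query lower bound of roughly $\sqrt d/p^2$. That is the closest precedent for the form of our bounds.

The hidden-direction construction in Theorem 5 follows Diakonikolas et al. [2017], and part (b) adapts the planted sparse vector problem [Mao and Wein 2021]. The filtering in Lemmas 7 and 11 is related to boosting by filtering [Schapire 1990] and to local case-control sampling [Fithian and Hastie 2014]. The spectral step in Theorem 14 is familiar from multi-view clustering [Chaudhuri et al. 2009].

Appendix B follows the established scheme of transforming the data, labeling the points of large margin, and recursing [Blum et al. 1998; Diakonikolas et al. 2019; 2021]. Trading the size of the margin against the number of points labeled appears in [Hopkins et al. 2020]. The leave-one-out conversion goes back to Haussler et al. [1994].

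### 5.3 Connections to Adaptive Data Analysis

The recursion in Appendix B uses the same noisy labels many times. We control this reuse with lazy corrections, as in [Hardt and Rothblum 2010], and with a description-length argument, as in [Dwork et al. 2015]. See [Gribelyuk et al. 2026] for a recent correction-based mechanism over a finite universe. Splitting one observation into several copies is in the spirit of data fission [Leiner et al. 2021].

## 6. CONCLUSIONS

Under independence given the label, linear separators can be co-trained in polynomial time at the rate $\tilde O(d/\epsilon)$, after a starting cost that depends only on the dimension and the class balance. Our lower bounds show that this rate is optimal up to logarithmic factors, and they give evidence that efficient algorithms must pay a starting cost.

### 6.1 Open Problems and Future Directions

The main open question is the exponent of $d$ in the starting cost, for which we have the upper bound $2$ and the low-degree lower bound $3/2$. It would also be valuable to base the lower bounds on a reduction from a standard hard problem. Finally, our running time is a large polynomial, and we do not know a practical algorithm with the same sample bound.

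## A. STANDARD RESULTS

We use the algorithmic Forster transform of Diakonikolas et al. [2021] in the following form. Repeated points are allowed, since they can be replaced by distinct positive multiples.

THEOREM 15. *Given nonzero $b$-bit points $x_1,\dots,x_n\in Z^d$, one can compute in time $\mathrm{poly}(n,d,b)$ a nonzero subspace $V$ and an invertible linear map $A:V\to V$ with the following properties. The set $I=\{i:x_i\in V\}$ has size at least $n\dim(V)/d$, and on $V$,*
$$\frac1{|I|}\sum_{i\in I}\frac{(Ax_i)(Ax_i)^T}{\|Ax_i\|^2}\succeq\frac1{2\dim V}\,\mathrm{Id}.$$

LEMMA 16. *In this setting, let $\|Ax_i\|\le N_i\le2\|Ax_i\|$ for $i\in I$. Put $\phi_i=Ax_i/N_i$, and let $G=\sum_{i\in I}\phi_i\phi_i^T$, viewed as an operator on $V$. Let $P$ be the orthogonal projection of $R^I$ onto*
$$U=\{(w\cdot x_i/N_i)_{i\in I}:w\in R^d\}.$$
*Then $P_{ij}=\phi_i^TG^{-1}\phi_j$ and $P_{ii}\le8d/n$.*

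PROOF. Since $A$ is invertible on $V$, we have $U=\{(v\cdot\phi_i)_i:v\in V\}$. This gives the formula for $P$. The bound follows from $\|\phi_i\|\le1$ and $G\succeq\frac{|I|}{8\dim V}\mathrm{Id}\succeq\frac n{8d}\mathrm{Id}$. □

The next statement follows from the relative deviation bounds of Vapnik and Chervonenkis; see [Boucheron et al. 2005, Section 5.1].

THEOREM 17. *Consider a class of sets of VC-dimension $k$ and an i.i.d. sample of size $n$. With probability $1-\delta$, the true probability $t$ and the empirical probability $\hat t$ of every set in the class satisfy*
$$|\sqrt t-\sqrt{\hat t}|=O\Big(\sqrt{(k\log2n+\log(2/\delta))/n}\Big).$$

## B. ADDITIONAL PROOFS

To prove Lemma 6, we first show that one vector of noisy labels can answer many adaptively chosen linear queries.

LEMMA 18. *Fix $y\in\{\pm1\}^n$. Let $z_1,\dots,z_n\in[-B,B]$ be independent, with $1-\beta\le y_i\mathbf Ez_i\le1$, where $B\ge1$ and $\beta\le1$. There is a polynomial-time procedure that, given $z$, answers $K$ adaptively chosen queries $v\in R^n$ with $\|v\|_2\le1$, and has the following guarantee. With probability $1-\delta$ there is a vector $\bar y$ with $\|\bar y-y\|_\infty\le3\beta$ such that every answer is within*
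$$\Lambda=B\cdot\mathrm{polylog}(nK/\delta)$$
*of $\langle\bar y,v\rangle$. The questioner is assumed to have access to $z$ only through the answers.*

PROOF. *Making copies.* Let $L=\lceil\log_2n\rceil+3$ and $\rho=1/(2BL)$. On $\{\pm1\}^L$ define the distributions $\pi_\pm(\omega)=\prod_\ell(1\pm\rho\omega_\ell)/2$. The ratio of either one to the other is at most
$$\Big(\frac{1+\rho}{1-\rho}\Big)^L\le\frac{1+L\rho}{1-L\rho}\le3 .$$
Hence $|\pi_+-\pi_-|\le L\rho(\pi_++\pi_-)$, and so
$$\tfrac12(\pi_++\pi_-)+\tfrac{z_i}2(\pi_+-\pi_-)$$
is a probability distribution. Draw $\omega_i$ from it, independently for each $i$, and set $z_i^\ell=\omega_{i\ell}/\rho$.

This distribution is affine in $z_i$. Unconditionally, then, the copies have the following law: draw a sign $s_i$ with mean $\mathbf Ez_i$, and then draw $z_i^1,\dots,z_i^L\in\{\pm1/\rho\}$ independently with mean $s_i$. Put $\sigma=2/\rho$. We use two consequences.

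(i) Given $z^1,\dots,z^{\ell-1}$, the coordinates of $\xi^\ell=z^\ell-z^{\ell+1}$ are independent, have mean zero, and are bounded by $\sigma$.

(ii) The vector $\bar y=\mathbf E[z^L\mid z^1,\dots,z^{L-1}]$ satisfies $\|\bar y-y\|_\infty\le3\beta$. Indeed, $\Pr[s_i\ne y_i]\le\beta/2$, and conditioning multiplies this probability by at most 3.

*The procedure.* Let $\Gamma=\ln(4KL/\delta)$, and choose a rational $\alpha>0$ with $8L\sigma^2\Gamma\le\alpha^2\le16L\sigma^2\Gamma$. Maintain vectors $f^1,\dots,f^{L-1}$, initially zero. On a query $v$, do the following for each level $\ell<L$. While $|\langle\xi^\ell-f^\ell,v\rangle|>\alpha$, add $\pm\alpha v$ to $f^\ell$, using the sign of that inner product. Call each such addition a *correction*. Then answer
$$\Big\langle z^1-\sum_{\ell<L}f^\ell,\ v\Big\rangle .$$
Since $z^1-\sum_{\ell<L}\xi^\ell=z^L$, the answer is within $L\alpha$ of $\langle z^L,v\rangle$.

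*Counting corrections.* Let $C_\ell$ be the total number of corrections at level $\ell$, and let $M_\ell=\sum_{k\ge\ell}C_k$. Each correction at level $\ell$ increases $2\langle\xi^\ell,f^\ell\rangle-\|f^\ell\|^2$ by more than $\alpha^2$. So at the end of the run,
$$\alpha^2C_\ell\le2\langle\xi^\ell,f^\ell\rangle-\|f^\ell\|^2\le\|\xi^\ell\|^2\le n\sigma^2. \tag{1}$$
In particular $M_1\le n$.

Fix $2\le\ell\le L-1$, and condition on the questioner's coins and on $z^1,\dots,z^{\ell-1}$. This fixes $z^1$ and $\xi^1,\dots,\xi^{\ell-2}$. The whole run can now be reconstructed from a record of the corrections at levels $\ell-1$ and above, giving the query number, level and sign of each. There are at most $(2KL)^M$ records of length $M$, and each determines one candidate $f$ for the final value of $f^\ell$.

For a fixed $f$, property (i) and Hoeffding's lemma give
$$\mathbf E\exp\Big(\frac{2\langle\xi^\ell,f\rangle-\|f\|^2}{2\sigma^2}\Big)\le1 .$$
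So the numerator exceeds $2\sigma^2\Gamma(M+1)$ with probability at most $e^{-\Gamma(M+1)}$. Summing over all records of all lengths gives at most $\delta/(2L)$. By (1), with probability $1-\delta/2$,
$$C_\ell\le\frac{M_{\ell-1}+1}{4L}\qquad\text{for all }2\le\ell\le L-1 .$$
The $M_\ell$ are nonincreasing, so summing over levels gives $M_\ell\le(M_{\ell-1}+1)/4$. Since they are integers, $M_\ell\le M_{\ell-1}/2$. Thus $M_{L-1}\le n/2^{L-2}<1$, and the last level is never corrected.

*Accuracy.* On this event, the run coincides with that of the modified procedure that skips level $L-1$. The queries in the modified run depend only on $z^1,\dots,z^{L-1}$ and the questioner's coins. By Hoeffding's inequality, with probability $1-\delta/2$ all of them satisfy $|\langle z^L-\bar y,v\rangle|\le\alpha$. The lemma follows with $\Lambda=(L+1)\alpha$. □

LEMMA 19. *In the setting of Lemma 18, suppose we are also given points $x_1,\dots,x_n\in X$ with $y_i(w^*\cdot x_i)>0$ for some unknown $w^*$. In polynomial time one can label all the points so that, with probability $1-\delta$, the number of errors is $\tilde O(\beta n+B\sqrt{dn})$.*

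PROOF. We label the points in phases. Suppose $n'$ points remain. Apply Theorem 15 and Lemma 16 to them, with rational $N_i$, to obtain $I$, $U$ and $P$. Put $\theta=8d/n'$.

Each row of $P$ has norm at most $\sqrt\theta$. Query every row, padded with zeros and divided by a rational number in $[\sqrt\theta,2\sqrt\theta]$. This gives a vector $g\in R^I$ with $\|g-P\bar y\|_\infty\le2\Lambda\sqrt\theta$, where vectors are restricted to $I$. For $u\in U$ we have $\langle P\bar y,u\rangle=\langle\bar y,u\rangle$, so
$$|\langle g-y,u\rangle|\le\nu\|u\|_1,\qquad\nu=3\beta+2\Lambda\sqrt\theta .$$

By linear programming, maximize $\langle g,u\rangle$ over $u\in U$ with $\|u\|_1\le1$, and take a maximizer with $\|u\|_1=1$. The vector $w^*$ gives a feasible point $u^*$ with $\langle y,u^*\rangle=1$. Therefore $\langle y,u\rangle\ge1-2\nu$, which means
$$\sum_{i:\,y_iu_i<0}|u_i|\le\nu .$$

Let $H=\sum_{k\le n}1/k$. For some $k\ge1$, the $k$th largest $|u_i|$ is at least $1/(kH)$, since otherwise $\|u\|_1<1$. Label the corresponding $k$ points by the signs of the $u_i$, and remove them. At most $\nu Hk$ of these labels are wrong.

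Whatever the answers are, each phase removes a point, so $K=n^2$ queries suffice. The sum of $k/\sqrt{n'}$ over the phases is at most $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. So the total number of errors is at most $H(3\beta n+4\Lambda\sqrt{8dn})$. □

PROOF OF LEMMA 6. We first build a classifier from $n_0-1$ examples. To classify $x$, insert it at a uniformly random position among them, run Lemma 19 with failure probability $1/n_0$, and return the label given to $x$. There is no noisy label for $x$, so we take its vector $\omega$ in Lemma 18 to be uniform on $\{\pm1\}^L$. All random choices are fixed in advance, which makes the classifier a deterministic function of $x$.

Suppose instead that $\omega$ were generated from a true noisy label for a random $x$. The $n_0$ examples would then be i.i.d., and the position of $x$ would be uniform and independent of them. The probability of misclassifying $x$ would equal the expected fraction of errors in Lemma 19.

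Given $x$, the true law of $\omega$ is a mixture of $\pi_+$ and $\pi_-$. It gives every vector probability at least $(1-\rho)^L2^{-L}\ge2^{-L-1}$. So using the uniform law at most doubles the probability of error. Our classifier therefore has expected error at most $e=\tilde O(\beta+B\sqrt{d/n_0})$.

Finally, split the $n$ examples into $O(\log(2/\delta))$ equal groups, and build one such classifier from each. (If $n$ is too small for this, the claimed bound is trivial.) By Markov's inequality, each classifier has error at most $8e$ with probability at least $7/8$. So with probability $1-\delta$, at least three quarters of them do. Wherever the majority vote errs, at least a quarter of all the classifiers are among these good ones and are wrong. The majority vote therefore has error at most $32e$. □
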